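# Estimating Class Probabilities using One Round of Nearly Noise-Free Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a reduction, "Hinting", from class probability estimation under arbitrary noise to weak classification under almost no noise. The classifier learner need only beat random guessing, and only on problems that an unknown reference predictor could be used to solve almost perfectly. Each instance of these problems is a block of examples. Hinting comes within $\epsilon$ of the reference's cross entropy. For two classes it makes one call if that cross entropy is known, and $O(1/\epsilon)$ parallel calls otherwise.

We then determine, for every loss and any finite number of classes, the best guarantee available to a one-round black-box reduction built from such blocks. With two classes, the reference can always be matched **if and only if the Bayes risk curve of the loss is operator concave**. Cross entropy and squared error qualify. Classification error does not, and needs $\Omega(1/\epsilon)$ rounds. These two impossibility results assume that the learner is allowed at least twice the noise rate it must tolerate.

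## 1 Introduction

**Background.** The Probing reduction of Langford and Zadrozny [13] supports the view that binary classification is the basic learning task. It trains classifiers in parallel on class-reweighted data and converts their votes into a probability. The squared error of that probability is bounded by the average *regret* of the classifiers, meaning their error in excess of the best possible.

**The Problem.** This guarantee leaves the handling of noise to the classifier learner. When labels are uncertain, the problems created by Probing are noisy, and they must be solved almost optimally. A learner that only works on clean problems is not covered. Cross entropy is a second difficulty: it is unbounded, and the bound obtained in [13] deteriorates as predictions are allowed to approach 0 and 1.

Can a single round of training on clean classification problems produce accurate probabilities for noisy data? If so, for which losses?

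**Solution Sketch.** Where Probing varies a class weight, we vary the length of a hint. A classifier sees $m$ feature vectors and an $n$-bit hash of their labels, and must predict a random parity of those labels. If $n/m$ slightly exceeds the conditional entropy of a label in bits, this problem has almost no noise. Yet any classifier that beats random guessing on it can be turned into a probability estimator with cross entropy at most about $n/m$ bits.

Our results, in the model of Section 3, are as follows.

1. One round of weak learning on nearly noise-free problems gives near-optimal cross entropy (Corollary 1 and Theorem 2). The block length has optimal order for constant advantage and small noise tolerance (Proposition 4).
2. For two classes, cross entropy regret in bits is at most twice the regret on a single classification problem, plus a term that vanishes as the blocks grow (Corollary 3).
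3. For a finite-valued reference, polynomially longer blocks make the created problem solvable by a small circuit applied to the reference's outputs (Theorem 5).
4. For every loss, the optimal one-round guarantee has an exact formula (Theorem 6). For two classes this gives the operator concavity criterion (Theorem 8).
5. No bounded number of rounds suffices for classification error (Theorem 9).

In this model, therefore, probability estimation reduces to noise-free classification more directly than noisy classification does.

## 2 Related Work

**Reductions to Noisy Problems.** Binary proper losses are mixtures of cost-weighted classification losses [18]. This explains Probing, and also its trouble with cross entropy, whose mixing measure has infinite mass. Boosting and multicalibration methods [11, 5] obtain probabilities from weak learners, but they call them adaptively on noisy problems.

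**Reductions to Noise-Free Problems.** Hopkins et al. [9] obtain agnostic learning by running a noise-free learner on all labelings of a sample that the hypothesis class can produce. The number of calls can be exponential in the learner's sample size. Ours does not depend on that size. Enumerating labelings of a fixed sample lies outside the model of our lower bounds. Prairie and Tan [17] use codes to boost with a single call under the uniform distribution, for a noise-free target.

**Coding and Pseudoentropy.** Part (i) of Theorem 2 is the Slepian–Wolf argument [19]. Part (ii) follows the route of Vadhan and Zheng [20] from hardness in cross entropy to pseudoentropy (see also [10]), together with random parities and leftover hashing [4, 8]. We give a direct proof, but those ideas are theirs. Theorem 5 uses polar codes [1], the analysis strategy of [6], and the staircase of [7]. Our contribution in Section 4 is the learning reduction and its consequences.

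**Comparison of Channels.** Section 5 rests on the "less noisy" order of Körner and Marton [12], which also governs wiretap coding [3]. This order is known to tensorize, and it is characterized by the $\chi^2$ divergence [14] and by every nonlinear operator convex divergence [15]. Lemma 7 is a version of that tensorization. We show that the order describes exactly what one round of learning can achieve, and that operator concavity is necessary as well as sufficient.

## 3 The Hinting Reduction

Let $D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. Fix a *reference* $f$, an arbitrary measurable function of $x$ that is unknown to the reduction. It might be the best model in some class. Our aim is to predict as well as the best function of $f(x)$. When $f(x)=x$, this means Bayes optimality.

**The Model.** A *block problem* of length $m$ is specified by a joint law of labels $y_1,\dots,y_m$, finite side information $s$, and a target bit $b$. This law may depend on the class frequencies. Given these variables, features $x_i\sim D(\cdot\mid y_i)$ are drawn independently. A classifier predicts $b$ from $(x_1,\dots,x_m,s)$. Probing with rejection sampling [21] creates block problems of length one.

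A block problem is *$\delta$-clean* if some classifier that sees each $x_i$ only through $f(x_i)$ has error at most $\delta$. For $\delta,\gamma\in(0,1/2)$, a *$(\delta,\gamma)$-learner* returns a classifier for each block problem it is given. The error must be at most $1/2-\gamma$ if the problem is $\delta$-clean. Otherwise the classifier is arbitrary.

A *one-round reduction* submits finitely many block problems at once. It then builds a predictor from the returned classifiers, labeled examples and random bits. It is *black-box*: it examines feature vectors, including the test point, only by placing them in inputs to the returned classifiers.

Until further notice $\mathcal Y=\{0,1\}$ and entropies are in nats. Write $h$ for the binary entropy function, $H=H(y\mid f(x))$, and

$$L(q)=E\big[-y\ln q(x)-(1-y)\ln(1-q(x))\big].$$

Thus $H$ is the least cross entropy of a function of $f(x)$.

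**Basic Observations.** The *hint problem* $\mathcal P_n$ is generated as follows. Draw $m$ independent examples from $D$, with features $\mathbf x$ and labels $\mathbf y$. Independently draw a uniformly random linear map $\sigma:\mathbb F_2^m\to\mathbb F_2^n$ and a uniform $r\in\mathbb F_2^m$. Set

$$s=(\sigma,\sigma(\mathbf y),r),\qquad b=r\cdot\mathbf y \bmod 2.$$

The *rate* of the problem is $R=(n\ln2)/m$. At rates slightly above $H$ the problem is clean, so the learner must gain an advantage. It cannot have much advantage on synthetic labels whose conditional entropy is noticeably above $R$. The same classifier therefore distinguishes real labels from those of *every* model that is too uncertain, and we can reuse it throughout the fitting of a model.

Fix $\epsilon\in(0,1/2)$ and let

$$m=\left\lceil \frac{10}{\epsilon^2}\ln\frac{2}{\min\{\gamma,\delta\}}\right\rceil. \tag{1}$$

**Corollary 1** *(One-Round Hinting) For every $D$, $f$ and $(\delta,\gamma)$-learner, Algorithm 1 makes $O(1/\epsilon)$ calls in one round and returns $q$ with $E\,L(q)\le H+11\epsilon$. Apart from these calls, it uses a number of examples and classifier evaluations polynomial in $1/\epsilon$, $1/\gamma$ and $\ln(1/\delta)$.*

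We derive this from Theorem 2 in Section 4.

**The Algorithm.** For a classifier $c$, define the *score* $S(\mathbf x,\mathbf y,\sigma,r)$ to be $+1$ if $c(\mathbf x,\sigma,\sigma(\mathbf y),r)=r\cdot\mathbf y$, and $-1$ otherwise. Let $T=\lceil 4m^2/(\gamma^2\epsilon)\rceil$.

---

**Algorithm 1: Hinting-Learner**

1. For each multiple $n$ of $\lceil\epsilon m\rceil$ in $[0,4m]$, obtain a classifier $c_n$ for $\mathcal P_n$.
2. Run Algorithm 2 on each $c_n$ with its rate.
3. Return the candidate with the least cross entropy on a fresh validation sample.

**Algorithm 2: Hinting-Decoder** (classifier $c$, rate $R$)

Set $F_0=0$, and write $q_t=1/(1+e^{-F_t})$. For $t=0,\dots,T-1$:

1. From fresh examples, compute an estimate $\hat H_t$ of $E\,h(q_t(x))$ that is within $\epsilon$ with probability at least $1-\epsilon/(2T)$.
2. If $\hat H_t<R+3\epsilon$, set $F_{t+1}=(1-\epsilon/2)F_t$.
3. Otherwise:
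   - (a) Draw $\sigma$, $r$, a uniform position $i\le m$, and fresh examples $(x_j,y_j)$ for $j\ne i$.
   - (b) For each $j>i$, replace $y_j$ by an independent Bernoulli$(q_t(x_j))$ label.
   - (c) Let $S_y(x)$ be the score with $(x,y)$ inserted at position $i$, and let $\phi=(S_1-S_0)/2$.
   - (d) Set $F_{t+1}=F_t+(2\gamma/m)\phi$.

Output the candidates $q_0,\dots,q_T$.

---

**Prediction.** The result is a sigmoid of a weighted vote. Each vote $\phi(x)\in\{-1,0,1\}$ is computed by inserting the test point into a stored block, and asking which of its two possible labels makes the classifier correct.

**Multiclass Case.** For $k$ classes, encode each label by $d=\lceil\log_2k\rceil$ bits. Choose a position $j$ uniformly, and predict bit $j$ from $x$, $j$ and the preceding bits. The last two go into the side information and are appended to the reference. By the chain rule, the conditional entropy of this binary problem is $H(y\mid f(x))/d$. Multiplying the $d$ predicted probabilities multiplies the cross entropy by $d$, and renormalizing over valid labels only helps. Corollary 1 at accuracy $\epsilon/d$ thus gives excess cross entropy $11\epsilon$ in one round.

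## 4 Analysis of the Hinting Reduction

**Theorem 2** *(Hinting Error Transformation) Let $m$ be at least the value in (1), and let $\mathcal P_n$ have rate $R$.*

*(i) If $R\ge H+2\epsilon$, then $\mathcal P_n$ is $\delta$-clean.*

*(ii) If $c$ has error at most $1/2-\gamma$ on $\mathcal P_n$, then Algorithm 2 followed by validation returns $q$ with $E\,L(q)\le R+8\epsilon$. It uses $\mathrm{poly}(m,1/\gamma,1/\epsilon)$ examples and evaluations of $c$.*

*Part (ii) holds for any distribution of maps $\sigma:\{0,1\}^m\to\{0,1\}^n$ drawn independently of the examples and of $r$.*

The quality of the probabilities is set by the rate. The advantage $\gamma$ and the tolerance $\delta$ affect only the cost. If $H$ is known to within $\epsilon$, one call gives excess cross entropy $O(\epsilon)$.

**Proof.** *Step 1: concentration.* Let $(z,y)$ have any joint law with $y$ binary. Put $\iota=-\ln P(y\mid z)$, so that $E\iota=H(y\mid z)$. Since $u^2e^{-u/2}\le16/e^2$ for $u\ge0$,

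$$E\,\iota^2e^{\iota/2}=E_z\sum_y\sqrt{P(y\mid z)}\,\ln^2P(y\mid z)\le32/e^2<5.$$

For $|\lambda|\le1/2$, Taylor's theorem gives $Ee^{\lambda\iota}\le\exp(\lambda E\iota+5\lambda^2/2)$. Apply Markov's inequality with $\lambda=\pm\epsilon/5$. The mean of $m$ independent copies of $\iota$ then exceeds $E\iota+\epsilon$ with probability at most

$$\beta:=e^{-m\epsilon^2/10}\le\tfrac12\min\{\gamma,\delta\}.$$

The same bound holds for falling below $E\iota-\epsilon$.

*Step 2: part (i).* List all $\mathbf y'$ with $\prod_iD(y_i'\mid f(x_i))\ge e^{-m(H+\epsilon)}$. There are at most $e^{m(H+\epsilon)}$ of them, and $\mathbf y$ is missing with probability at most $\beta$. Some other member has the same hint as $\mathbf y$ with probability at most $e^{m(H+\epsilon)}2^{-n}\le e^{-m\epsilon}\le\beta$. Outside these two events the list and the hint determine $\mathbf y$, and hence $b$. The error is at most $2\beta\le\delta$.

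*Step 3: synthetic labels.* Suppose $E\,h(q(x))\ge R+2\epsilon$, and draw each $y_i$ from Bernoulli$(q(x_i))$. We claim that the expected score is at most $\gamma$.

Let $Q(\mathbf y)$ be the probability of $\mathbf y$ given $\mathbf x$. Call $\mathbf y$ *light* if $Q(\mathbf y)\le e^{-m(R+\epsilon)}$. By Step 1, the labels fail to be light with probability at most $\beta$.

Fix $\mathbf x$ and $\sigma$. For each hint value $u$, let $\chi_u(r)=(-1)^{c(\mathbf x,\sigma,u,r)}$. The score averaged over $r$ is the Fourier coefficient $\hat\chi_{\sigma(\mathbf y)}(\mathbf y)$. Applying Parseval's identity to each of the $2^n$ functions $\chi_u$ gives

$$\sum_{\mathbf y}\hat\chi_{\sigma(\mathbf y)}(\mathbf y)^2\le2^n=e^{mR}.$$

By Cauchy–Schwarz,

$$\sum_{\mathbf y\text{ light}}Q(\mathbf y)\,\hat\chi_{\sigma(\mathbf y)}(\mathbf y)\le e^{-m(R+\epsilon)/2}\,e^{mR/2}\le\beta.$$

The expected score is therefore at most $2\beta\le\gamma$.

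*Step 4: progress.* Let $\kappa=\gamma^2/(2m^2)$. Suppose that $\hat H_t$ is within $\epsilon$ of its target and that $L(q_t)>R+6\epsilon$. We show that the update lowers the loss by at least $\kappa$ in conditional expectation.

Drop the index $t$. The loss at $(x,y)$ is $\ln(1+e^F)-yF$. Its derivative in $F$ is $q-y$, and its second derivative is at most $\min\{1/4,e^{-|F|}\}$.

Suppose the algorithm shrinks $F$. Then $E\,h(q)<R+4\epsilon$. Since $h(q)=\ln(1+e^F)-qF$,

$$E(q-y)F=L(q)-E\,h(q)>2\epsilon.$$

Between $F$ and $(1-\epsilon/2)F$, the second derivative is at most $e^{-|F|/2}$. The loss therefore falls by at least

$$\epsilon^2-\frac{\epsilon^2}{8}E\,F^2e^{-|F|/2}\ge\frac{\epsilon^2}{2}\ge\kappa.$$

Suppose instead that the algorithm adds a vote. Then $E\,h(q)\ge R+2\epsilon$. Let $\mu_i$ be the expected score when the first $i$ labels are real and the rest are drawn from $q$. The hypothesis on $c$ gives $\mu_m\ge2\gamma$, and Step 3 gives $\mu_0\le\gamma$. Also

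$$\mu_i-\mu_{i-1}=2E[(y-q(x))\phi(x)\mid i].$$

Averaging over $i$ gives $E(y-q)\phi\ge\gamma/(2m)$. Since $|\phi|\le1$, the expected loss falls by at least

$$\frac{2\gamma}{m}\cdot\frac{\gamma}{2m}-\frac18\Big(\frac{2\gamma}{m}\Big)^2=\kappa.$$

*Step 5: termination.* Let $\tau$ be the first $t<T$ at which one of the two suppositions of Step 4 fails, with $\tau=T$ if there is none. The loss starts at $\ln2<1$ and is nonnegative. Summing the expected decreases gives $\kappa E\tau\le1$, so $\Pr(\tau=T)\le\epsilon/2$.

Some estimate is inaccurate with probability at most $\epsilon/2$. Hence, with probability at least $1-\epsilon$, some candidate has loss at most $R+6\epsilon$. Since $L(q_0)<1$ always,

$$E\min_tL(q_t)\le R+7\epsilon.$$

All losses lie in $[0,T+1]$, because $|F_t|\le T$. By Hoeffding's inequality, a validation sample of polynomial size selects a candidate at an expected extra cost of at most $\epsilon$. The same is true when the candidates of polynomially many runs are pooled. ∎

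**Proof of Corollary 1.** The rates in Algorithm 1 start at zero, are at most $\epsilon$ apart, and reach at least $3\ln2>H+2\epsilon$. One of them lies in $[H+2\epsilon,H+3\epsilon]$. Apply both parts of Theorem 2 at that rate. ∎

### 4.1 A linear regret bound for cross entropy

Hinting also has a guarantee of the same form as Probing's. Take $\gamma=\delta=\epsilon$, and let $\mathcal P$ be the uniform mixture of $\mathcal P_0,\dots,\mathcal P_{m-1}$, with $n$ included in the side information.

**Corollary 3** *Let $e^*$ be the least error on $\mathcal P$ among classifiers that see features only through $f$. From any classifier with error $e$ on $\mathcal P$, Algorithm 2 and validation produce $q$ with*

$$E\,L(q)-H\le(2\ln2)(e-e^*)+14\epsilon.$$

**Proof.** Decode at every $n$ and pool the candidates. Let $n_0$ be the least $n$ at which the classifier has error at most $1/2-\epsilon$, with $n_0=m$ if there is none. Then $n_0(1/2-\epsilon)\le me$, so $n_0/m\le2e+2\epsilon$. Theorem 2(ii), or the candidate $q_0$ when $n_0=m$, gives

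$$E\,L(q)\le(2\ln2)e+10\epsilon.$$

At most $m(H+2\epsilon)/\ln2+1$ values of $n$ have rate below $H+2\epsilon$. Error $1/2$ is attainable on these, and error $\epsilon$ is attainable on the others by Theorem 2(i). Hence $(2\ln2)e^*\le H+4\epsilon$. ∎

No black-box reduction can improve the constant $2\ln2$ while keeping the additive term arbitrarily small. If $x=y$ is a fair bit, the best constant classifier has regret at most $1/2$ on any problem, and it forces excess cross entropy at least $\ln2$.

### 4.2 The block length

**Proposition 4** *Suppose $\delta^{1/4}\le1/2-\gamma$ and $0<\alpha<1/2$. A one-round reduction whose blocks have length at most $\ln(1/\delta)/(8\alpha^2)$ has $E\,L(q)\ge H+\alpha\ln2$ for some $D$, $f$ and $(\delta,\gamma)$-learner.*

**Proof.** Let $y$ be a fair bit and let $x=(z,z')$. Here $z$ and $z'$ are copies of $y$, erased independently with probabilities $1/2$ and $1/2+\alpha$. Set $f(x)=z$.

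On a clean problem of length $m$, the learner takes a classifier with error at most $\delta$ on the $z_i$, and applies it to the $z_i'$. Given the labels, the likelihood ratio of $(z_i')$ to $(z_i)$ has second moment $(1+4\alpha^2)^m\le\delta^{-1/2}$. By Cauchy–Schwarz, the new error is at most $\delta^{1/4}$. On all other problems the learner returns a constant.

The final prediction depends on the test point only through $z'$. Its cross entropy is thus at least $(1/2+\alpha)\ln2=H+\alpha\ln2$. ∎

For constant $\gamma$ and small $\delta$, the length in (1) therefore has the optimal order.

### 4.3 Hints that small circuits can use

The classifier in Theorem 2(i) searches an exponentially long list. Structured hints remove this search.

**Theorem 5** *There are absolute constants $C\in\mathbb N$ and $\xi\in(0,1/2)$ with the following property. Let $N=2^{(C+1)j}$ with $j\ge1$, let $m=N^3$, and let $\rho\le5N$ be a positive integer. There is an efficiently samplable distribution of linear hints of length $\rho(N^2+N)$, independent of $D$ and $f$, such that whenever $f$ takes $M$ values and*

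$$\rho/N\ge H/\ln2+3N^{-\xi},$$

*some Boolean circuit of size $\mathrm{poly}(N,M)$ predicts $b$ from $(f(x_1),\dots,f(x_m),s)$ with error at most $4N^4\,2^{-N^\xi}$.*

The least admissible $\rho$ gives rate $H+O(N^{-\xi})$, and Theorem 2(ii) applies to these hints. With probability tending to one, a training set of size polynomial in $N$ is labeled perfectly by the circuit.

**Proof.** From two independent copies of a pair (bit; observation), form

$$(y_1\oplus y_2;\ z_1,z_2)\qquad\text{and}\qquad(y_2;\ y_1\oplus y_2,z_1,z_2).$$

Call these the minus and plus operations. We use two facts about the polar transform [1], an invertible linear map from $N$ labels to bits $u_1,\dots,u_N$.

- For uniform $i$, the pair $(u_i;\ z_1,\dots,z_N,u_{<i})$ is distributed as the result of $\log_2N$ independent fair choices of these operations.
- Its conditional probabilities are computed, up to normalization, by an arithmetic circuit of sums and products with size $\mathrm{poly}(N)$ and depth $O(\log N)$.

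We take $z=f(x)$.

*Polarization.* For a pair with posterior $p$, let $B=E\,2\sqrt{p(1-p)}$. This bounds the error of the best guess of the bit. Direct calculation gives $B^+=B^2$ and

$$B^-=E\sqrt{b_1^2+b_2^2-b_1^2b_2^2},$$

where $b_1,b_2$ are independent copies of $2\sqrt{p(1-p)}$. The square root is convex in each variable on $[0,1]$. Jensen's inequality and the chord bound give

$$B\sqrt{2-B^2}\le B^-\le2B-B^2.$$

Put $V=\sqrt{B(1-B)}$. Using $1-B\sqrt{2-B^2}\le(1-B^2)^2/(1+B)$, we obtain

$$(V^+)^2=B(1+B)V^2,\qquad (V^-)^2\le(2-B)(1-B^2)V^2.$$

The two factors sum to $2-B^2(1-B)$. The mean of their square roots is therefore below 1 on $(0,1)$, and it equals $1/\sqrt2$ at both endpoints. Let $\theta<1$ be its maximum. After $l$ operations, $EV\le\theta^l/2$.

The operations conserve average conditional entropy, and $4p(1-p)\le h(p)/\ln2$. Hence $EB^2\le H/\ln2$. The pointwise inequality $I(B>t)\le B^2+2V/\sqrt t$ now gives

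$$\Pr(B>\theta^l)\le H/\ln2+\theta^{l/2}.$$

Choose $C$ with $\theta^C\le1/4$, and take $l=Cj$. Outside the event above, $-\log_2B\ge2j$, and $j$ operations remain. Consider $-\log_2B$ minus the number of remaining operations. This quantity starts at $j$ or more, never decreases, and at least doubles at every plus. With probability at least $1-e^{-j/8}$ there are at least $j/4$ pluses.

Set $\xi=1/(8C+8)$. We conclude that $B\le2^{-N^\xi}$ for all indices outside a set $\mathcal I$ with

$$|\mathcal I|\le N(H/\ln2+2N^{-\xi}).$$

*The hint.* The reduction does not know $\mathcal I$. Split the labels into $N^2$ groups of size $N$, and transform each, obtaining $u^1,\dots,u^{N^2}$. For $d=1,\dots,N^2+N$, let $v^d\in\mathbb F_2^N$ have $i$th entry $u_i^{d-i}$, or zero if that group does not exist. Draw a uniform binary $\rho\times N$ matrix $A$, which serves as the description of $\sigma$. The hint is $(Av^d)_d$.

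*The circuit.* Recover the vectors $v^d$ in order. The bits that precede $u_i^{d-i}$ in its group lie in earlier vectors. So for $i\notin\mathcal I$ we can use the best guess given those bits and the group's observations. The entries in $\mathcal I$ are then found from $Av^d$ by Gaussian elimination. The corresponding columns of $A$ are dependent with probability at most $2^{|\mathcal I|-\rho}\le2^{-N^{1-\xi}}$.

Hard-wire $\mathcal I$ and the $M$ posteriors, rounded to $N$ bits. All arithmetic is then exact on numbers of polynomial length. Rounding changes the law of a group by at most $N2^{-N}$ in total variation, so it adds at most $2N2^{-N}$ to the error of each guess. A union bound over the first wrong guess gives total error at most

$$N^3\big(2^{-N^\xi}+2N2^{-N}\big)+2^{-N^{1-\xi}}\le4N^42^{-N^\xi}.\qquad∎$$

## 5 Analysis of General Losses

Now let $\mathcal Y$ be any finite set, with probability simplex $\Delta$. A loss $\ell(y,a)\in[0,\infty)$ on an arbitrary set of actions has *Bayes risk*

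$$G(p)=\inf_a\sum_yp_y\,\ell(y,a).$$

For cross entropy, the actions are the interior points of $\Delta$. The function $G$ is concave and upper semicontinuous on a polytope, and hence continuous.

For a function $z$ of the features and a function $\Gamma$ on $\Delta$, write

$$\Gamma[z]=E\,\Gamma\big(D(\cdot\mid z(x))\big).$$

Thus $G[f]$ is the best loss attainable from the reference. Call $\ell$ *reducible* if, for every $\epsilon>0$, some one-round reduction has expected loss at most $G[f]+\epsilon$ for all $D$, $f$ and $(\delta,\gamma)$-learners.

For $w\in(0,1]^{\mathcal Y}$ and $v\in[-1,1]^{\mathcal Y}$, define the concave function

$$g_{w,v}(p)=-\frac{\big(\sum_yw_yv_yp_y\big)^2}{\sum_yw_yp_y}.$$

Up to a linear term, this is the Bayes risk of predicting $v_y$ under squared error with class weights $w_y$. Let $\mathcal K$ be the uniformly closed convex cone generated by these functions and all affine functions.

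**Theorem 6** *(The Value of One Round) Suppose $2\delta\le1/2-\gamma$, and let $\ell$ have Bayes risk $G$.*

*(a) For every $\Gamma\in\mathcal K$ with $\Gamma\ge G$ and every $\epsilon>0$, some one-round reduction has expected loss at most $\Gamma[f]+\epsilon$ for all $D$, $f$ and $(\delta,\gamma)$-learners.*

*(b) For every probability measure $\nu$ on $\Delta$, there are $D$, $f$ and a $(\delta,\gamma)$-learner such that $D(\cdot\mid f(x))$ has law $\nu$, and every one-round reduction has expected loss at least*

$$\Phi_\nu(G)=\inf\Big\{\int\Gamma\,d\nu:\ \Gamma\in\mathcal K,\ \Gamma\ge G\Big\}.$$

*(c) The loss is reducible if and only if $G\in\mathcal K$.*

Together, (a) and (b) say that $\Phi_\nu(G)$ is the exact minimax loss over all problems whose reference posterior has law $\nu$. This value does not depend on $\delta$ or $\gamma$. In one round, a learner that barely beats chance on extremely clean problems is as useful as one that achieves error $2\delta$ on all $\delta$-clean problems. For general losses we make no claim about running time.

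The lower bound uses the following comparison.

**Lemma 7** *Suppose $\Gamma[z']\le\Gamma[z]$ for all $\Gamma\in\mathcal K$. Then in every block problem, the least error attainable through $z'$ is at most twice the least error attainable through $z$.*

**Proof.** We replace $z$ by $z'$ one position at a time, and show that the least squared error in predicting $b$ never increases. At position $i$, the other observations are

$$W=\big(s,\ z'(x_1),\dots,z'(x_{i-1}),\ z(x_{i+1}),\dots,z(x_m)\big).$$

Given $y_i$, the feature $x_i$ is independent of $(W,b)$. Condition on $W$ and put

$$w_y=\Pr(y_i=y\mid W)/D(y),\qquad v_y=E[b\mid W,y_i=y],$$

with both set to zero for impossible classes.

Let $\zeta$ be $z$ or $z'$, and let $p=D(\cdot\mid\zeta(x_i))$. The conditional law of $\zeta(x_i)$ has density $\sum_yw_yp_y$ with respect to its law under $D$. The posterior mean of $b$ is $\sum_yw_yv_yp_y/\sum_yw_yp_y$. Therefore

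$$E\Big[E[b\mid W,\zeta(x_i)]^2\ \Big|\ W\Big]=-g_{w,v}[\zeta],$$

where $0/0=0$. The hypothesis $g_{w,v}[z']\le g_{w,v}[z]$ extends to all nonnegative $w$ by scaling and dominated convergence. So the replacement cannot lower the second moment of the posterior mean, and hence cannot raise the least squared error.

The error of a classifier is also its squared error. Let $\bar b$ be the posterior mean of $b$ after all the replacements. Then $E\,\bar b(1-\bar b)$ is at most the least error through $z$. The least error through $z'$ is $E\min\{\bar b,1-\bar b\}\le2E\,\bar b(1-\bar b)$. ∎

**Proof of Theorem 6.** *Part (a).* We first treat one generator $g=g_{w,v}$. Fix $\alpha\in(0,1]$. Define a distribution $D'$ by keeping each example with probability $w_y$, and then giving it a binary label $y'$ with mean $(1+\alpha v_y)/2$. Hint problems for $D'$ are block problems for $D$. Corollary 1 therefore gives, in one round, a predictor $q$ with

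$$E\,H_{D'}(y'\mid q(x))\le E\,L_{D'}(q)\le H_{D'}(y'\mid f(x))+\alpha^4/4. \tag{2}$$

This predictor takes at most $3^T$ values.

For $|u|\le1$ we have

$$h\Big(\frac{1+u}2\Big)=\ln2-\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},$$

and the terms with $j\ge2$ sum to at most $u^4/5$. Let $\bar w=E_Dw_y\le1$. For any function $z$ of the features, with $p=D(\cdot\mid z(x))$, the law of $z(x)$ under $D'$ has density $\sum_yw_yp_y/\bar w$. The conditional mean of $2y'-1$ is $\alpha\sum_yw_yv_yp_y/\sum_yw_yp_y$. Hence

$$H_{D'}(y'\mid z(x))=\ln2+\frac{\alpha^2}{2\bar w}\,g[z]-\mathrm{rem}(z),\qquad0\le\mathrm{rem}(z)\le\alpha^4/5.$$

Substituting this into (2) gives

$$E\,g[q]\le g[f]+\alpha^2. \tag{3}$$

Now approximate $\Gamma$ uniformly within $\epsilon$ by an affine function plus a finite sum $\sum_jc_jg_j$ of generators, with $c_j\ge0$. Choose $\alpha$ so that $\alpha^2\sum_jc_j\le\epsilon$. Obtain the predictors $q_j$ for all $j$ in parallel, and let $Z=(q_j)_j$.

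Jensen's inequality gives $g_j[Z]\le g_j[q_j]$. An affine function has the same expectation under the posterior of every feature. So (3) implies

$$E\,G[Z]\le E\,\Gamma[Z]\le\Gamma[f]+3\epsilon.$$

By continuity of $G$ and compactness of $\Delta$, some finite set of actions contains an $\epsilon$-optimal action for every $p$. The loss is bounded on this set, and $Z$ takes a bounded number of values. Minimize empirical loss, on a large enough fresh sample, over all maps from values of $Z$ to these actions. The expected loss is at most $E\,G[Z]+2\epsilon$. Rescaling $\epsilon$ proves (a).

*Part (b).* The functional $\Phi_\nu$ is finite and sublinear on the continuous functions on $\Delta$. By the Hahn–Banach theorem, there is a linear functional $\Lambda\le\Phi_\nu$ with $\Lambda(G)=\Phi_\nu(G)$. If $g\le0$, then $\Lambda(g)\le\Phi_\nu(g)\le0$. So $\Lambda$ is positive, and is integration against a measure $\nu'$. This measure satisfies

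$$\int G\,d\nu'=\Phi_\nu(G),\qquad\int\Gamma\,d\nu'\le\int\Gamma\,d\nu\quad\text{for all }\Gamma\in\mathcal K. \tag{4}$$

Since $\mathcal K$ contains all affine functions, $\nu'$ is a probability measure with the same mean $\pi$ as $\nu$.

Draw $y\sim\pi$. Given $y$, draw $P$ and $P'$ independently, with density $p_y/\pi_y$ with respect to $\nu$ and $\nu'$ respectively. Then $P$ has law $\nu$ and $D(\cdot\mid P)=P$. Likewise $P'$ has law $\nu'$ and $D(\cdot\mid P')=P'$. Set $x=(P,P')$ and $f(x)=P$.

Let the learner always return the best classifier that sees features only through $P'$. By (4) and Lemma 7, its error on every $\delta$-clean problem is at most $2\delta\le1/2-\gamma$. A black-box reduction can then see the test point only through $P'$. Its expected loss is at least $\int G\,d\nu'=\Phi_\nu(G)$.

*Part (c).* If $G\in\mathcal K$, use (a) with $\Gamma=G$. Otherwise, separating $G$ from the closed cone gives a finite signed measure whose integral is positive on $G$ and nonpositive on $\mathcal K$. It annihilates constants, so after scaling it has the form $\nu'-\nu$ for two probability measures. Every $\Gamma\in\mathcal K$ with $\Gamma\ge G$ satisfies

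$$\int\Gamma\,d\nu\ge\int\Gamma\,d\nu'\ge\int G\,d\nu'.$$

Thus $\Phi_\nu(G)\ge\int G\,d\nu'>\int G\,d\nu$, and (b) shows that the loss is not reducible. ∎

### 5.1 Two classes and operator concavity

For two classes, parametrize $\Delta$ by $u=2p-1\in[-1,1]$, where $p$ is the probability of class 1. A function $G$ is *operator concave* if

$$G\Big(\frac{A+B}{2}\Big)\succeq\frac{G(A)+G(B)}{2}$$

for all Hermitian matrices $A,B$ of equal size with spectra in $(-1,1)$. The classical representation theorem [2, Section V.4] says that a continuous $G$ is operator concave exactly when

$$G(u)=a_0+a_1u-\int_{[-1,1]}\frac{u^2}{1-\lambda u}\,d\mu(\lambda),\qquad|u|<1, \tag{5}$$

for some finite positive measure $\mu$.

**Theorem 8** *Suppose $2\delta\le1/2-\gamma$. A loss on two classes is reducible if and only if its Bayes risk is operator concave.*

**Proof.** By Theorem 6(c), it suffices to identify $\mathcal K$. Up to positive factors, its generators are the functions $-(a+bu)^2/(1-\lambda u)$ with $a,b$ real and $|\lambda|<1$. We have

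$$\frac{(a+bu)^2}{1-\lambda u}=a^2(1-\lambda u)+2a(b+a\lambda)u+(b+a\lambda)^2\frac{u^2}{1-\lambda u}.$$

So $\mathcal K$ is generated by the affine functions and the functions $-u^2/(1-\lambda u)$ with $|\lambda|<1$. These are operator concave by (5), and that property passes to positive combinations and limits.

Conversely, let $G$ be continuous on $[-1,1]$ and satisfy (5). Since $G$ is bounded, $\mu$ has no atom at $\pm1$. The integrand increases as $u$ moves from 0 toward either endpoint. By monotone convergence, (5) therefore also holds at $u=\pm1$.

Restrict the integral to $|\lambda|\le1-1/j$. The resulting function is a uniform limit of Riemann sums, so it lies in $\mathcal K$. As $j$ grows, these continuous functions decrease pointwise to $G$. By Dini's theorem the convergence is uniform, so $G\in\mathcal K$. ∎

The curves $h(p)$, $p(1-p)$ and $2\sqrt{p(1-p)}$ are operator concave. Cross entropy, squared error and the exponential loss of boosting are therefore reducible.

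Any function of the form (5) extends analytically from $(-1,1)$ to the whole upper half-plane. This excludes classification error and hinge loss, whose Bayes risks have a corner. It also excludes the spherical loss, although that loss is smooth and strictly proper. Its Bayes risk $1-\sqrt{(1+u^2)/2}$ has a branch point at $u=i$.

### 5.2 Implications for classification error

A *$J$-round reduction* submits problems in $J$ successive batches. It generates each instance from fresh examples, and a block consists of distinct examples. It may select the block, the side information and the target using labels and the outputs of classifiers from earlier rounds. It has no other access to features. Cleanness and the learner's guarantee are defined as before.

**Theorem 9** *Suppose $2\delta\le1/2-\gamma$, and consider two classes. Let $e\in(0,1/2)$ be the least classification error of a function of $f(x)$. For every $\epsilon>0$, one round achieves expected error $2e(1-e)+\epsilon$. Conversely, for every $e$ and $J$ there are $D$, $f$ and a $(\delta,\gamma)$-learner for which every $J$-round reduction has expected error at least*

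$$e+\frac{e(1-2e)}{1+(J-1)(1-2e)}.$$

The two bounds agree at $J=1$. At $e=1/4$ the excess is $1/(4J+4)$, so excess error $\epsilon$ requires $\Omega(1/\epsilon)$ rounds.

**Proof.** For the upper bound, apply Theorem 6(a) with $\Gamma(p)=2p(1-p)\ge\min\{p,1-p\}$. Jensen's inequality gives $\Gamma[f]\le2e(1-e)$.

For the lower bound, define

$$t_0=1-2e,\qquad t_j=\frac{t_{j-1}}{1+t_{j-1}}=\frac{t_0}{1+jt_0},\qquad M_j=\frac{2e}{1-t_j}.$$

Then $1=M_0>M_1>\dots>M_J>e$. Let $y$ be a fair bit, let $U$ be independent and uniform on $[0,1]$, and let $x=(y,U)$. The reference $f(x)$ is $y$, flipped when $U<e$. Let $z_j(x)$ be $y$, erased when $U<M_j$.

Condition on $U<M_{j-1}$, and write $t=t_{j-1}$. The reference now flips the label with probability $(1-t)/2$, while $z_j$ erases it with probability $M_j/M_{j-1}=1-t^2$. This is the known boundary case in the comparison of erasure and symmetric channels [16]. To check it, note that the posterior given $f$ has $u=\pm t$. The posterior given $z_j$ has $u=\pm1$ with total probability $t^2$, and $u=0$ otherwise. The respective means of $u^2/(1-\lambda u)$ are

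$$\frac{t^2}{1-\lambda^2t^2}\le\frac{t^2}{1-\lambda^2}.$$

So Lemma 7 applies to this conditional distribution, with $z=f$ and $z'=z_j$.

We show by induction that the learner can answer round $j$ using only $z_1,\dots,z_j$. Suppose the earlier classifiers use only $Z=(z_1,\dots,z_{j-1})$. Then an instance in round $j$ is generated from labels, values of $Z$ and random bits. Given these, its feature vectors remain independent, with laws $D(\cdot\mid y,Z)$.

Condition on the values of $Z$ in the block. At positions with $U\ge M_{j-1}$, these values reveal both the label and $f$. The remaining positions form a block problem for $D$ conditioned on $U<M_{j-1}$. Apply Lemma 7 and average over the conditioning. On every $\delta$-clean problem, the best classifier using $z_1,\dots,z_j$ has error at most $2\delta$, so the learner may always return it.

The final predictor sees only $z_1,\dots,z_J$. All of them are erased with probability $M_J$, independently of $y$. Its error is therefore at least $M_J/2=e/(1-t_J)$, which is the stated bound. ∎

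## 6 Discussion

A classifier learner needs almost no tolerance to noise in order to supply probabilities. One round of weak learning on nearly clean problems matches an arbitrary reference in cross entropy. For two classes, the losses for which this is possible are exactly those with operator concave Bayes risk. Both losses for which Probing was designed are among them, and Probing's sweep over class weights reappears as the integral in (5).

The results have three limits. First, the polynomial costs are large, and parity problems are poorly suited to common learners, so we do not propose Hinting as a practical replacement for Probing. Second, the lower bounds concern black-box reductions built from blocks of fresh examples. Third, the characterization concerns competition with an arbitrary reference. When $f(x)=x$, small excess cross entropy already controls every bounded loss through Pinsker's inequality.

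We leave open whether the bound of Theorem 9 is attained for $J>1$, and whether $\mathcal K$ has a description like operator concavity for three or more classes.
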